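# Certifiable Quantum Channels in Average-Case Distance: A Characterization with Conjugate Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the number of queries needed to certify a known quantum channel depends on that channel, when distance is the trace distance between Choi states (ACID distance). To each channel we attach a *control cost* $\tau$, computed by semidefinite programs. Every coherent, adaptive tester needs about $\sqrt\tau$ queries, even if it may also query the complex conjugate of the unknown channel. With conjugate queries, about $\tau$ queries suffice. These bounds hide polynomial factors in $1/\varepsilon$ and evaluate $\tau$ at accuracies polynomially related to $\varepsilon$, but they involve no dimensions, and both exponents are optimal. They determine exactly which families of channels can be certified with a dimension-independent or polylogarithmic number of queries when conjugate queries are allowed.

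Without conjugate queries we settle the same question for unital channels and for tensor powers. A family of unital channels is certifiable with dimension-independent complexity if and only if its approximate Kraus rank is bounded. The $k$-th tensor power of a fixed channel either needs only $O(1/\varepsilon^2)$ queries or needs $2^{\Omega(k)}$ queries at a small constant distance, according to an explicit condition on its Kraus operators. We also give channels that can be certified with $O(1/\varepsilon^2)$ queries but require $\Omega(\sqrt{d_{\rm in}})$ copies of the Choi state at constant distance.

## 1 Introduction

In *channel certification* we are given a description of a channel $\mathcal N$, with input and output dimensions $d_{\rm in}$ and $d_{\rm out}$, and query access to a channel $\mathcal M$. We must decide whether $\mathcal M=\mathcal N$ or $\mathcal M$ is $\varepsilon$-far from $\mathcal N$. Rosenthal, Aaronson, Subramanian, Datta and Gur [RAS+24] proved that in diamond distance this takes $\Omega(\sqrt{d_{\rm in}}/\varepsilon)$ queries for every target with $d_{\rm out}\ge2$. They proposed to use instead the *ACID distance*
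$$\|\mathcal M-\mathcal N\|_J=\|J_{\mathcal M}-J_{\mathcal N}\|_1,$$
where $J_{\mathcal M}$ is the normalized Choi state. In this distance they certified unitary, erasure and pure state replacement channels with $O(1/\varepsilon^2)$ queries. They also introduced queries to the conjugate channel $\overline{\mathcal M}$, whose Kraus operators are the entrywise conjugates of those of $\mathcal M$. With such queries they certified every channel at cost $O(d_{\rm out}^4/\varepsilon^4)$.

This leaves open which targets are easy, the first problem listed in [RAS+24]. The analogous question is well understood for distributions [VV17] and for states [CLO22, CLHL22, OW25]. For channels, work has concentrated on unitary targets [FFGO23, JO25, CWZ26] and the completely depolarizing channel [FFGO23, GJD26], mostly in diamond distance. We know of no earlier ACID lower bound that adapts to a general target.

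The spectrum of $J_{\mathcal N}$ cannot give the answer. Discarding an $m$-dimensional system and preparing the state $I/m$ have the same Choi spectrum, yet the first needs no queries and the second needs $\Omega(m)$. We show that what matters is how well the tester can control the environment of the channel.

### 1.1 Certification and the control cost

Let $\mathsf Q(\mathcal N,\varepsilon)$ be the least number of queries with which an ancilla-assisted, coherent, adaptive tester decides whether $\mathcal M=\mathcal N$ or $\|\mathcal M-\mathcal N\|_J\ge\varepsilon$, with success probability at least $2/3$. Let $\overline{\mathsf Q}(\mathcal N,\varepsilon)\le \mathsf Q(\mathcal N,\varepsilon)$ be the same quantity when $\overline{\mathcal M}$ may also be queried. Throughout, $c$ denotes a sufficiently small positive universal constant.

Let $A_1,A_2,\dots$ be Kraus operators of $\mathcal N$. For a density matrix $\sigma$ on the *output* space, define the Gram matrices
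$$\omega=\Big[\tfrac1{d_{\rm in}}\operatorname{tr}(A_iA_{i'}^\dagger)\Big]_{i,i'},\qquad Y_\sigma=\Big[\operatorname{tr}(\sigma A_iA_{i'}^\dagger)\Big]_{i,i'}.$$
The matrix $\omega$ is the state of the environment on a maximally mixed input, and it has the same nonzero spectrum as $J_{\mathcal N}$. If $Y_{|b\rangle\langle b|}$ has an eigenvector with eigenvalue $y>0$, then a suitable input forces the environment into that eigenvector with probability $y$. The tester recognizes success by finding the output in the state $|b\rangle$.

For $j\ge0$, let $\Pi_j$ be the spectral projector of $\omega$ for the interval $(2^{-j-1},2^{-j}]$. Put $r_j=\operatorname{rank}\Pi_j$ and $m_j=\operatorname{tr}(\Pi_j\omega)$. We call $j$ a *scale* if $r_j>0$, and we call $m_j$ its *mass*.

**Definition 1.1 (Control cost).** For $t\ge0$ and $0<\delta<1$, let
$$e_j(t)=\min_\sigma\frac1{r_j}\operatorname{tr}\big[\Pi_j(I+tY_\sigma)^{-1}\big],\qquad \tau_\delta(\mathcal N)=\min\Big\{t\ge0:\sum_jm_je_j(t)\le\delta\Big\}.$$

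Informally, all but a $\delta$ fraction of the environment can be controlled with probability $1/\tau_\delta$. Each $e_j(t)$ is a semidefinite program, by a Schur complement, and is non-increasing in $t$. The definition does not depend on the choice of Kraus operators.

**Theorem 1.2 (Lower bound for every channel).** *For all channels $\mathcal N$ and $0<\delta\le1/2$,*
$$\overline{\mathsf Q}(\mathcal N,c\delta^2)\ \ge\ \Big\lfloor c\,\delta^3\sqrt{\tau_\delta(\mathcal N)}\Big\rfloor .$$

The hard instance is the endpoint of a random walk on channels. Each step reweights the uncontrollable part of the environment and then restores trace preservation. We show that no tester's acceptance probability drifts much in one step.

Reducing indistinguishability to a second-derivative bound along a walk is an idea from Raz and Tal [RT19] and Chattopadhyay, Hatami, Lovett and Tal [CHLT19]. Perturbing a channel by a matrix on its Kraus indices goes back to Choi [Cho75]. We also use the freedom in choosing a dilation, as is done in quantum metrology [FI08, DKG12].

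**Theorem 1.3 (Upper bound for every channel, with conjugate queries).** *For all channels $\mathcal N$ and $0<\varepsilon\le1$, with $\delta=\varepsilon^2/80000$,*
$$\overline{\mathsf Q}(\mathcal N,\varepsilon)=O\big(\tau_\delta(\mathcal N)/\varepsilon^5\big).$$
*The tester independently repeats three fixed experiments, each of which makes at most two queries.*

A query to $\mathcal M$ prepares its Choi matrix as a state, while a query to $\overline{\mathcal M}$ turns that matrix into a measurement. Our main experiment applies the second to the first, with a filter in between that is built from the optimizers in Definition 1.1. This develops the overlap estimation of [RAS+24]. Related uses of conjugate access appear in [KWM24, TWZ25]. Taking $\sigma=I/d_{\rm out}$ shows that $\tau_\delta\le2d_{\rm out}^2/\delta$. So Theorem 1.3 also lowers the worst-case dependence on $d_{\rm out}$ from quartic to quadratic, at the price of a higher power of $1/\varepsilon$.

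Call a family of channels *testable* if its query complexity is bounded by a function of $\varepsilon$ alone. Call it *efficiently testable* if its query complexity is $\operatorname{poly}(\log(d_{\rm in}d_{\rm out}),1/\varepsilon)$. The two theorems immediately give the following.

**Corollary 1.4 (Characterization with conjugate queries).** *With conjugate queries, a family of channels is testable if and only if $\tau_\delta$ is bounded on it for every $\delta$. It is efficiently testable if and only if $\tau_\delta\le\operatorname{poly}(\log(d_{\rm in}d_{\rm out}),1/\delta)$ on it. Both conditions are also necessary without conjugate queries.*

The quadratic gap cannot be narrowed by any bound stated in terms of $\tau$ alone.

**Proposition 1.5 (Both exponents are optimal).**

1. *For every $m$ there is a channel with $\tau_\delta=m^2(1/\delta-1)$ and $\mathsf Q(\mathcal N,\varepsilon)=O(m/\varepsilon^2)$.*
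2. *For every $0<p\le1/2$ there is a channel with $\tau_\delta\le1/(p\delta)$ and $\overline{\mathsf Q}(\mathcal N,1/4)=\Omega(1/p)$.*

### 1.2 Certification without conjugate queries

Let $\operatorname{rank}_\delta(\mathcal N)$ be the least $r$ such that the $r$ largest eigenvalues of $J_{\mathcal N}$ sum to at least $1-\delta$. Certifying the Choi state as an arbitrary state [BOW19] gives
$$\mathsf Q(\mathcal N,\varepsilon)=O\big(\operatorname{rank}_{\varepsilon/4}(\mathcal N)/\varepsilon^2\big).\tag{1}$$
For unital channels, which include all Pauli and mixed-unitary channels, no strategy beats this by more than a polynomial.

**Theorem 1.6 (Unital channels).** *For all channels $\mathcal N$ and $0<\delta\le1/2$,*
$$\overline{\mathsf Q}(\mathcal N,c\delta^2)\ge\Big\lfloor c\,\delta^4\sqrt{\operatorname{rank}_\delta(\mathcal N)/\|\mathcal N(I)\|_\infty}\Big\rfloor .$$
*Hence, with or without conjugate queries, a family of unital channels is testable if and only if $\operatorname{rank}_\delta$ is bounded on it for every $\delta$.*

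Next we consider independent noise on many systems. Choose Kraus operators that are nonzero and orthogonal, with $\operatorname{tr}(A_i^\dagger A_i)=d_{\rm in}p_i$, and put
$$\nu(\mathcal N)=\Big\|\sum_ip_iA_iA_i^\dagger\Big\|_\infty\le1 .$$
Equality holds exactly when the vectors $A_i^\dagger|b\rangle$ are orthonormal for some unit vector $|b\rangle$. The unitary, erasure and pure state replacement channels all have this property.

**Theorem 1.7 (Dichotomy for tensor powers).** *Fix a channel $\mathcal N$.*

1. *If $\nu(\mathcal N)=1$, then $\mathsf Q(\mathcal N^{\otimes k},\varepsilon)=O(1/\varepsilon^2)$ for all $k\ge1$, with a universal constant and perfect completeness.*
2. *If $\nu(\mathcal N)<1$, then $\overline{\mathsf Q}(\mathcal N^{\otimes k},c)=\Omega\big(\nu(\mathcal N)^{-k/2}/\sqrt k\big)$ as $k\to\infty$, where the implied constant depends on $\mathcal N$.*

For example, amplitude damping of strength $\gamma$ has $\nu=1-\gamma(1-\gamma)/2$. Its tensor powers are therefore exponentially hard to certify for every $0<\gamma<1$.

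Conjugate queries cannot be dropped from Theorem 1.3. Let $\mathcal N^+(X)=\mathcal N(X)\otimes I_2/2$ be the channel that also outputs one random bit.

**Theorem 1.8 (One random bit).** *For all channels $\mathcal N$ and $0<\delta\le1/2$,*
$$\tau_\delta(\mathcal N^+)\le4\tau_\delta(\mathcal N),\qquad \mathsf Q(\mathcal N^+,c\delta)\ge c\sqrt{\delta\operatorname{rank}_\delta(\mathcal N)} .$$

By (1), bounded approximate rank is therefore the exact condition for testability without conjugate queries once a random bit is appended. Taking $\mathcal N=\operatorname{tr}$ gives an exponential advantage for conjugate queries over fully adaptive testers.

Finally, [RAS+24] asked whether an optimal tester ever has to do anything other than prepare Choi states. It does.

**Theorem 1.9 (Queries versus Choi states).** *For every $m\ge2$ there is a channel with $d_{\rm in}=m^2$ and $\mathsf Q(\mathcal N,\varepsilon)=O(1/\varepsilon^2)$, whose certification to distance $1/4$ from copies of $J_{\mathcal M}$ requires $\Omega(m)$ copies.*

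| Target | Queries | Lower bound | Upper bound |
|---|---|---|---|
| Any channel | $\mathcal M,\overline{\mathcal M}$ | $\sqrt\tau$ | $\tau$ |
| Unital $\mathcal N$, or any $\mathcal N^+$ | $\mathcal M$ | $\sqrt{\operatorname{rank}}$ | $\operatorname{rank}$ |
| $\mathcal N^{\otimes k}$ with $\nu=1$ | $\mathcal M$ | | $O(1)$ |
| $\mathcal N^{\otimes k}$ with $\nu<1$ | $\mathcal M$ | $2^{\Omega(k)}$ | $2^{O(k)}$ |

*Table 1: Query complexity at a small constant distance. The accuracy parameters of $\tau$ and $\operatorname{rank}$ are suppressed, and differ between the last two columns.*

### 1.3 Open problems

**General channels without conjugate queries.** In this model we do not characterize all testable families. Bounded control cost is necessary, and by Theorem 1.8 it is not sufficient.

**Sharper bounds.** For states, O'Donnell and Wadhwa [OW25] give bounds that match up to logarithmic factors and the choice of truncation. Is there an equally sharp formula for channels? We have not optimized the dependence on $\varepsilon$, and we make no claim about gate complexity.

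## 2 Preliminaries

### 2.1 Choi matrices and dilations

We write $\mathsf A,\mathsf B,\mathsf E$ for the input, output and environment registers. For a matrix $z:\mathsf A\to\mathsf B$, let $|z\rangle\!\rangle=\sum_{b,a}z_{ba}|b\rangle|a\rangle$. If $\mathcal M$ has Kraus operators $B_i$, its unnormalized Choi matrix is $C_{\mathcal M}=d_{\rm in}J_{\mathcal M}=\sum_i|B_i\rangle\!\rangle\langle\!\langle B_i|$.

The isometry $V=\sum_iA_i\otimes|i\rangle$ from $\mathsf A$ to $\mathsf{BE}$ is a *dilation* of $\mathcal N$, and
$$Y_\sigma=\operatorname{tr}_{\mathsf B}[(\sigma\otimes I)VV^\dagger],\qquad \omega=\operatorname{tr}_{\mathsf B}[VV^\dagger]/d_{\rm in}.$$
In particular $0\le Y_\sigma\le I$. Changing the Kraus operators conjugates $\omega$ and every $Y_\sigma$ by one partial isometry. For the choice $|A_i\rangle\!\rangle=C_{\mathcal N}^{1/2}|i\rangle$,
$$\omega^\top=J_{\mathcal N},\qquad Y_\sigma^\top=C_{\mathcal N}^{1/2}(\sigma\otimes I)C_{\mathcal N}^{1/2}.\tag{2}$$

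For Hermitian $H$ on $\mathsf E$, let $\mathcal L_H(X)=\operatorname{tr}_{\mathsf E}[(I+H)VXV^\dagger]$. Up to a partial isometry and a transpose, the Choi operator of $\mathcal L_H-\mathcal N$ is $\omega^{1/2}H\omega^{1/2}$. So
$$\|\mathcal L_H-\mathcal N\|_J=\|\omega^{1/2}H\omega^{1/2}\|_1.\tag{3}$$

We will often use $2^{-j-1}r_j\le m_j\le2^{-j}r_j$. Jensen's inequality gives
$$e_j(t)\ge\min_\sigma\big(1+t\operatorname{tr}(\Pi_jY_\sigma)/r_j\big)^{-1},\tag{4}$$
so $\tau_\delta\ge1$ when $\delta\le1/2$.

### 2.2 Query models

A tester alternates queries with arbitrary channels on its own registers and ends with a two-outcome measurement. We purify it, so that its operations are isometries and each query applies a dilation with a fresh, inaccessible environment. At the cost of a factor of two, the order of the queries to $\mathcal M$ and $\overline{\mathcal M}$ is fixed in advance.

**Lemma 2.1.** *Let $\sigma$ be a density matrix on $\mathsf B$, and write $\hat\sigma=\sigma^{1/2}\otimes I$.*

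1. *If $0\le F\le I\otimes\rho$ for a density matrix $\rho$ on $\mathsf A$, then one query to $\mathcal M$ produces an event of probability $\operatorname{tr}(FC_{\mathcal M})$.*
2. *One query to $\overline{\mathcal M}$ implements a measurement on $\mathsf{BA}$ with effect $\hat\sigma C_{\mathcal M}\hat\sigma$. In particular $\hat\sigma C_{\mathcal M}\hat\sigma\le I$.*
3. *If $x\ge0$ on $\mathsf{BA}$, then $\hat\sigma x\hat\sigma\le I\otimes\operatorname{tr}_{\mathsf B}x$.*

*Proof.* (1) Apply $\mathcal M$ to the first half of $(I\otimes\rho^{1/2})\sum_a|aa\rangle$. Then measure the effect $(I\otimes\rho^{-1/2})F(I\otimes\rho^{-1/2})$, with inverses taken on the support.

(2) Apply $\overline{\mathcal M}$ to $\mathsf A$ and project onto $|\sigma^{1/2}\rangle\!\rangle$. On input $|z\rangle\!\rangle$, the $i$-th Kraus operator has amplitude $\operatorname{tr}(\sigma^{1/2}zB_i^\dagger)=\langle\!\langle B_i|\hat\sigma|z\rangle\!\rangle$.

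(3) By linearity take $x=|z\rangle\!\rangle\langle\!\langle z|$. For every $y$,
$$|\langle\!\langle y|\hat\sigma|z\rangle\!\rangle|^2=|\operatorname{tr}(\sigma^{1/2}zy^\dagger)|^2\le\|zy^\dagger\|_2^2=\langle\!\langle y|I\otimes\operatorname{tr}_{\mathsf B}x|y\rangle\!\rangle.\qquad\square$$

### 2.3 Norms and random matrices

The Bures distance between positive semidefinite matrices is
$$d_{\rm B}(\rho,\rho')=\big(\operatorname{tr}\rho+\operatorname{tr}\rho'-2\|\sqrt\rho\sqrt{\rho'}\|_1\big)^{1/2}.$$
It is a metric, and its square is additive over direct sums. It is the minimum of $\|x-y\|_2$ over matrices with $x^\dagger x=\rho$ and $y^\dagger y=\rho'$. For any fixed square $x$, the minimum is attained at $y=U\sqrt{\rho'}$ for some unitary $U$. We also use
$$\|x^\dagger x-y^\dagger y\|_1\le(\|x\|_2+\|y\|_2)\|x-y\|_2,\tag{5}$$
and, for random matrices $X,Y$, the Cauchy–Schwarz inequality
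$$\|\mathbb E[XY]\|_\infty^2\le\|\mathbb E[XX^\dagger]\|_\infty\,\|\mathbb E[Y^\dagger Y]\|_\infty.\tag{6}$$

We normalize a $k$-dimensional GUE matrix $G$ so that $\mathbb E[G\otimes G]=\mathrm{SWAP}/k$, or equivalently $\mathbb E[GXG]=\operatorname{tr}(X)I/k$. Then $\mathbb E\operatorname{tr}G^2=k$ and $\mathbb E\operatorname{tr}G^4\le3k$, so Hölder's inequality gives $\mathbb E\|G\|_1\ge k/\sqrt3$. Also $\Pr(\|G\|_\infty\ge2+u)\le2e^{-ku^2/2}$ [AS17, Chapter 6]. By a union bound, a direct sum of GUE matrices of *distinct* dimensions has $\mathbb E\|\cdot\|_\infty^2=O(1)$.

## 3 Lower bound for arbitrary channels

### 3.1 The effect of one step

Fix a tester that makes $n$ queries to $\mathcal M$ and $\overline{\mathcal M}$, and let $F(\mathcal M)$ be its acceptance probability.

**Lemma 3.1.** *Let $V:\mathsf A\to\mathsf{BE}$ be an isometry. Let $K$ be a bounded, mean-zero, random Hermitian matrix on $\mathsf E$ with*
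$$\mathbb E[V^\dagger K^2V]\le aI,\qquad\mathbb E[KVV^\dagger K]\le\eta I.$$
*Put $T=V^\dagger KV$, and for small $\theta>0$ let $\mathcal M_\theta$ be the channel with dilation $(I+\theta K)^{1/2}V(I+\theta T)^{-1/2}$. Then*
$$|\mathbb E F(\mathcal M_\theta)-F(\mathcal M_0)|\le\theta^2\big(n\sqrt{a\eta}+3n^2\eta\big)+O(\theta^3),$$
*where the last constant depends only on $n$ and $\sup\|K\|_\infty$.*

*Proof.* Let $D=KV-VT=(I-VV^\dagger)KV$. The hypotheses and (6) give
$$V^\dagger D=0,\quad\mathbb E[D^\dagger D]\le aI,\quad\mathbb E[DD^\dagger]\le\eta I,\quad\mathbb E[T^2]\le\eta I,\quad\|\mathbb E[KVT]\|_\infty\le\eta.\tag{7}$$
These relations survive complex conjugation. At a conjugate query we replace $V,K,T,D$ by their conjugates without further comment.

Expand $\mathcal M_\theta=\mathcal M_0+\theta\mathcal M'+\theta^2\mathcal M''+O(\theta^3)$. Writing $\{\cdot,\cdot\}$ for the anticommutator,
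$$\mathcal M'(X)=\tfrac12\operatorname{tr}_{\mathsf E}[DXV^\dagger+VXD^\dagger],$$
$$\mathcal M''(X)=-\tfrac12\operatorname{tr}_{\mathsf E}[KV\{T,X\}V^\dagger]+\mathcal M_0\big(\tfrac14TXT+\tfrac38\{T^2,X\}\big).$$
The first-order term of $F(\mathcal M_\theta)$ is linear in $K$, so it has mean zero. The second-order term comes from one query using $\mathcal M''$, or from two queries using $\mathcal M'$. By (7), each of the $n$ terms of the first kind has mean at most $2\eta$ in absolute value.

For terms of the second kind, consider the run on $\mathcal M_0$.

- Let $|\Psi_s\rangle$ be the global state, including environments, just before query $s$.
- Let $P_s$ be the accepting effect, pulled back to just after query $s$. It acts trivially on all environments. Put $O_s=V^\dagger P_sV$.
- Let $|\dot\Psi_s\rangle$ be the sum, over $u<s$, of the vector obtained from $|\Psi_s\rangle$ by replacing $V$ with $D$ at query $u$.

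Since $V^\dagger D=0$, the summands of $|\dot\Psi_s\rangle$ are orthogonal, so $\mathbb E\|\dot\Psi_s\|^2\le(s-1)a$.

The first-order change in the tester's state before query $s$ is a partial trace of $\frac12(|\dot\Psi_s\rangle\langle\Psi_s|+|\Psi_s\rangle\langle\dot\Psi_s|)$. Because $K$ commutes with $P_s$, we have $D^\dagger P_sV=V^\dagger P_sD+[O_s,T]$. Hence the pairs whose later query is $s$ contribute
$$\operatorname{Re}\langle\Psi_s|V^\dagger P_sD|\dot\Psi_s\rangle+\tfrac12\operatorname{Re}\langle\Psi_s|[O_s,T]|\dot\Psi_s\rangle.\tag{8}$$

Consider the first term of (8). Let $|\Xi_s\rangle$ be the result of running the rest of the unperturbed experiment on $\mathbb E[D|\dot\Psi_s\rangle]$. By (6) and (7), $\|\Xi_s\|^2\le(s-1)a\eta$. For $s<s'$, the vector $\Xi_s$ has $V$ at query $s'$ while $\Xi_{s'}$ has $D$ there, and they evolve identically afterwards. So they are orthogonal. The sum over $s$ of the means of the first terms is therefore at most $\|\sum_s\Xi_s\|\le n\sqrt{a\eta}$ in absolute value.

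For the second term of (8), use $D=KV-VT$ to write
$$|\dot\Psi_s\rangle=X_s|\Psi_s\rangle-|\Gamma_s\rangle.$$
Here $X_s$ is the sum of the copies of $K$ on the first $s-1$ environments. The vector $|\Gamma_s\rangle$ is the sum of the $s-1$ vectors obtained by inserting $T$ before an earlier query, so $\mathbb E\|\Gamma_s\|^2\le(s-1)^2\eta$.

The Hermitian matrix $X_s$ commutes with $O_s$ and $T$. Thus $[O_s,T]X_s$ is anti-Hermitian and contributes nothing to the real part. By Cauchy–Schwarz and $\mathbb E[T^2]\le\eta I$, the mean contribution of $\Gamma_s$ is at most $(s-1)\eta$ in absolute value.

The total is at most $2n\eta+n\sqrt{a\eta}+n(n-1)\eta/2$. $\square$

### 3.2 A random walk on channels

**Proposition 3.2.** *Let $V$ be a dilation of $\mathcal N$. Let $G$ be a centered Gaussian Hermitian matrix on $\mathsf E$ with*
$$\mathbb E\|G\|_\infty^2\le1,\qquad\mathbb E\|\omega^{1/2}G\omega^{1/2}\|_1\ge\lambda>0.$$

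1. *If $\mathbb E[GVV^\dagger G]\le\eta I$ and $\eta\le(\lambda/3200)^2$, then $\overline{\mathsf Q}(\mathcal N,\lambda/160)=\Omega(\eta^{-1/2})$.*
2. *If $V^\dagger GV=0$ always and $\|\mathbb E[G\otimes G]\|_\infty\le\eta$, then $\mathsf Q(\mathcal N,\lambda/160)=\Omega(\eta^{-1/2})$.*

*Proof.* Take an $n$-query tester for distance $\lambda/160$. By repetition, we may assume that its error is at most $0.01$.

**The walk.** Let $G_1,G_2,\dots$ be independent copies of a symmetric, finitely supported random matrix with the same covariance as $G$. Set $s=1/40$ and $\theta=s/\sqrt\ell$. We will let $\ell\to\infty$ with everything else fixed.

Start from $H_0=0$ and $L_0=I$. While $\|H_i\|_\infty\le1/4$, put
$$H_{i+1}=H_i+\theta G_{i+1},\qquad L_{i+1}=L_i\big(I+\theta L_i^\dagger V^\dagger G_{i+1}VL_i\big)^{-1/2}.$$
Once $\|H_i\|_\infty>1/4$, freeze both. For large $\ell$ we always have $\|H_i\|_\infty\le1/2$. By induction, $V_i=(I+H_i)^{1/2}VL_i$ is an isometry, and consequently $\|L_i\|_\infty^2\le2$. Let $\mathcal N_i$ be the channel with dilation $V_i$.

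**The tester barely notices.** Condition on the first $i$ steps, and suppose the walk is not frozen. Then $\mathcal N_{i+1}$ is the channel $\mathcal M_\theta$ of Lemma 3.1 for the isometry $V_i$ and
$$K=(I+H_i)^{-1/2}G_{i+1}(I+H_i)^{-1/2}.$$
In case 1, the identity $KV_i=(I+H_i)^{-1/2}G_{i+1}VL_i$ shows that the lemma applies with parameters $4$ and $4\eta$. Summing over the steps gives
$$|\mathbb EF(\mathcal N_\ell)-F(\mathcal N)|\le s^2(4n\sqrt\eta+12n^2\eta)+o(1).\tag{9}$$

In case 2 we have $L_i=I$ and $V_i^\dagger KV_i=0$. One step then inserts $I+\theta K$ on each of the $n$ environments, and there are no conjugate queries. The mean second-order coefficient is at most $\binom n2\|\mathbb E[K\otimes K]\|_\infty\le2n^2\eta$, so (9) holds again.

**The endpoint is often far.** Let $g=\|\omega^{1/2}G\omega^{1/2}\|_1$, viewed as a seminorm of a standard Gaussian vector. It dominates a linear functional whose norm is its Lipschitz constant, so that constant is at most $\sqrt{\pi/2}\,\mathbb Eg$. The Gaussian Poincaré inequality gives $\mathbb Eg^2\le(1+\pi/2)(\mathbb Eg)^2$. The Paley–Zygmund inequality then gives $\Pr(g>\lambda/2)\ge0.097$.

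The sum $\theta(G_1+\dots+G_\ell)$ converges in distribution to $sG$, and its fourth moments are bounded. By Doob's maximal inequality, the walk freezes with probability at most $16s^2+o(1)=0.01+o(1)$. So by (3), for large $\ell$,
$$\Pr\big(\|\mathcal L_{H_\ell}-\mathcal N\|_J>s\lambda/2\big)\ge0.08.\tag{10}$$

In case 2 we have $\mathcal N_\ell=\mathcal L_{H_\ell}$. In case 1 we must account for $L_\ell$. Write $|X|=\|X\|_2/\sqrt{d_{\rm in}}$. With $T=V_i^\dagger KV_i$,
$$L_{i+1}-L_i=L_i\big(-\tfrac12\theta T+\tfrac38\theta^2T^2\big)+O(\theta^3).$$
Conditionally on the past, $\mathbb ET=0$ and $\mathbb E[T^2]\le4\eta I$. So in the norm $|\cdot|$, the increment has conditional mean at most $3\eta\theta^2+O(\theta^3)$ and conditional second moment at most $2\eta\theta^2+O(\theta^3)$. Split $L_\ell-I$ into a drift and a martingale. Since $\eta\le\lambda^2\le1$, for large $\ell$ we get
$$\mathbb E|L_\ell-I|\le3s^2\eta+s\sqrt{2\eta}+o(1)\le2s\sqrt\eta .$$

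Now $\mathcal N_\ell(X)=\mathcal L_{H_\ell}(L_\ell XL_\ell^\dagger)$ and $\|\mathcal L_{H_\ell}\|_\diamond\le3/2$. By (5),
$$\|\mathcal N_\ell-\mathcal L_{H_\ell}\|_J\le\tfrac32(\sqrt2+1)|L_\ell-I|\le4|L_\ell-I| .$$
By Markov's inequality, this exceeds $s\lambda/4$ with probability at most $32\sqrt\eta/\lambda\le0.01$.

Together with (10), in both cases $\|\mathcal N_\ell-\mathcal N\|_J\ge s\lambda/4=\lambda/160$ with probability at least $0.07$. Hence $\mathbb EF(\mathcal N_\ell)\le0.94$, whereas $F(\mathcal N)\ge0.99$. Comparing with (9) gives $n\sqrt\eta=\Omega(1)$. $\square$

### 3.3 Finding the uncontrollable subspaces

The next lemma lets us use many scales at once without losing a logarithm of the dimension.

**Lemma 3.3.** *Let $k_j$ be positive integers, indexed by a finite set of nonnegative integers $j$. There is a subset $S$ of the indices such that any two of the $k_j$ with $j\in S$ differ by a factor of at least $4$, and*
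$$\sum_{j\in S}2^{-j}k_j\ge\tfrac1{12}\sum_j2^{-j}k_j.$$

*Proof.* Group the indices by the value of $\lfloor\log_2k_j\rfloor$ and keep the smallest index in each group. This retains a quarter of the sum. Then keep the best residue class of $\lfloor\log_2k_j\rfloor$ modulo $3$. $\square$

**Lemma 3.4.** *Let $0<t<\tau_\delta(\mathcal N)$. There are a set $S$ of scales and mutually orthogonal projectors $(\Lambda_j)_{j\in S}$ on $\mathsf E$, of distinct positive ranks $h_j$, such that*
$$\sum_{j\in S}2^{-j}h_j\ge\frac\delta{72},\qquad\Lambda_j\Pi_j\Lambda_j\ge\frac\delta4\Lambda_j,\qquad\max_\sigma\operatorname{tr}(\Lambda_jY_\sigma)\le\frac{48h_j}{\delta^2t}.$$

*Proof.* Write $e_j=e_j(t)$. Let $\sigma_j$ attain the minimum defining $e_j$, and put $R_j=(I+tY_{\sigma_j})^{-1}$. The derivative of the objective from $\sigma_j$ toward any other density matrix $\sigma$ is nonnegative. Since $tR_jY_{\sigma_j}R_j=R_j-R_j^2$, this gives
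$$\operatorname{tr}(R_j\Pi_jR_jY_\sigma)\le\operatorname{tr}(\Pi_jR_jY_{\sigma_j}R_j)\le r_je_j/t.\tag{11}$$

Keep only the scales with $e_j\ge\delta/2$. As $t<\tau_\delta$, they satisfy $\sum m_je_j\ge\delta/2$. For each, let $U_j$ be the span of the eigenvectors of $\Pi_jR_j\Pi_j$ with eigenvalue at least $\delta/4$, and let $k_j=\dim U_j$. Then $r_je_j\le k_j+r_j\delta/4$, so $k_j\ge r_je_j/2$ and $\sum2^{-j}k_j\ge\delta/4$. Choose $S$ by Lemma 3.3.

Process $S$ in order of increasing $k_j$. Let $U_j'$ consist of the $x\in U_j$ for which $R_jx$ is orthogonal to the ranges of all earlier projectors, and let $\Lambda_j$ project onto $R_jU_j'$. The earlier ranks sum to at most $k_j/3$, so $2k_j/3\le h_j\le k_j$. Thus the ranks are distinct and the first inequality holds.

For a unit vector $x\in U'_j$, put $q=\langle x|R_j|x\rangle\ge\delta/4$. Since $R_j^2\le R_j$,
$$\|\Pi_jR_jx\|^2\ge q^2\ge\tfrac\delta4\|R_jx\|^2,$$
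which is the second inequality. Also $\|R_jx\|\ge\delta/4$, so $\Lambda_j\le(4/\delta)^2R_j\Pi_jR_j$. The third inequality now follows from (11) and $r_je_j\le2k_j\le3h_j$. $\square$

*Proof of Theorem 1.2.* Apply Lemma 3.4 with $t=\tau_\delta/2$. Let $G^{(j)}$ be independent GUE matrices on the ranges of the $\Lambda_j$, and let $G=c_0\sum_{j\in S}G^{(j)}$. The ranks are distinct, so for a small universal constant $c_0$ we have $\mathbb E\|G\|_\infty^2\le1$. Next,
$$\mathbb E[GVV^\dagger G]=c_0^2\sum_{j\in S}\frac1{h_j}\operatorname{tr}_{\mathsf E}[\Lambda_jVV^\dagger]\otimes\Lambda_j .$$
The norm of $\operatorname{tr}_{\mathsf E}[\Lambda_jVV^\dagger]$ is $\max_\sigma\operatorname{tr}(\Lambda_jY_\sigma)$, so we may take $\eta=48c_0^2/(\delta^2t)$.

To bound $\lambda$, pinch by the $\Pi_j$, average out the other summands by Jensen's inequality, and use the first two inequalities of Lemma 3.4:
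$$\mathbb E\|\omega^{1/2}G\omega^{1/2}\|_1\ge c_0\sum_{j\in S}2^{-j-1}\mathbb E\|\Pi_jG^{(j)}\Pi_j\|_1\ge c_0\sum_{j\in S}2^{-j-1}\cdot\frac\delta4\cdot\frac{h_j}{\sqrt3}=\Omega(\delta^2).$$

If $\delta^6t$ exceeds a large enough universal constant, then case 1 of Proposition 3.2 applies and gives $\overline{\mathsf Q}(\mathcal N,c\delta^2)=\Omega(\delta\sqrt t)$. Otherwise, the claimed bound is zero for small enough $c$. $\square$

## 4 Upper bound for arbitrary channels

Write $J=J_{\mathcal N}$ and $C=C_{\mathcal N}$. By (2), in this section we may take $Y_\sigma=C^{1/2}(\sigma\otimes I)C^{1/2}$ and let the $\Pi_j$ be spectral projectors of $J$. Set
$$\gamma=(\varepsilon/100)^2,\qquad\delta=\gamma/8,\qquad W=\lceil100/\varepsilon\rceil,\qquad t=W\tau_\delta(\mathcal N).$$

### 4.1 The tester

Partition the integers into *windows* of $W$ consecutive integers. For a uniformly random offset, indices $j<k$ lie in different windows with probability at most $(k-j)/W$. Since $4\sum_{l\ge1}l2^{-l/2}<33$, we can fix an offset for which
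$$4\sum_{j<k\text{ in different windows}}m_j2^{-(k-j)/2}\le33/W.\tag{12}$$

For each window $w$ that contains a scale, let $P_w=\sum_{j\in w}\Pi_j$ and $J_w=P_wJ$. Let $\sigma_w$ be the average of the minimizers defining $e_j(\tau_\delta)$ over the scales $j\in w$, and put $R_w=(I+tY_{\sigma_w})^{-1}$. The matrix $W\sigma_w$ dominates each of these minimizers, and inversion reverses the operator order. Hence
$$\sum_w\operatorname{tr}(J_wR_w)\le\sum_j2^{-j}r_je_j(\tau_\delta)\le2\delta.\tag{13}$$
Define
$$Z_w=\sqrt t\,\hat\sigma_wC^{1/2}R_w,\qquad S_w=\sqrt t\,\hat\sigma_wZ_w,\qquad B=\sum_wS_wJ_w^{1/2},\qquad D=\frac I{\sqrt{d_{\rm in}}}-B .$$
Then $Z_w^\dagger Z_w=R_w-R_w^2\le I$ and $C^{1/2}S_w=I-R_w$.

We also need the map
$$\mathcal T(X)=2\int_0^\infty J^{1/2}e^{-uJ}Xe^{-uJ}J^{1/2}\,du .$$
It is completely positive and self-adjoint, and $\mathcal T(I)=\sum_wP_w$. So it is a trace-non-increasing quantum operation. On the support of $J$, in an eigenbasis with eigenvalues $\lambda_x$, it multiplies the $(x,y)$ entry by $2\sqrt{\lambda_x\lambda_y}/(\lambda_x+\lambda_y)$. Therefore
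$$\tfrac12\{J,\mathcal T(X)\}=J^{1/2}XJ^{1/2}.\tag{14}$$

For the unknown channel, put $G=\sum_wP_wS_w^\dagger C_{\mathcal M}S_wP_w$ and
$$f_1=\operatorname{tr}(C_{\mathcal M}DD^\dagger),\qquad f_2=\operatorname{tr}(C_{\mathcal M}BB^\dagger),\qquad f_3=\operatorname{tr}(\mathcal T(G)J_{\mathcal M}).$$

**Lemma 4.1.** *Each of $f_1/(4t)$, $f_2/t$ and $f_3/t$ is the probability of an event in an experiment with at most two queries.*

*Proof.* We have $BB^\dagger=t\sum_w\hat\sigma_wZ_wJ_wZ_w^\dagger\hat\sigma_w$ and $\sum_w\operatorname{tr}(Z_wJ_wZ_w^\dagger)\le1$. By Lemma 2.1(3), $BB^\dagger\le tI\otimes\rho$ for a density matrix $\rho$. Hence $DD^\dagger\le2I/d_{\rm in}+2BB^\dagger\le4tI\otimes\rho'$ for a density matrix $\rho'$. Lemma 2.1(1) now handles $f_1$ and $f_2$.

For $f_3$, prepare $J_{\mathcal M}$, apply $\mathcal T$, measure the window $w$, and apply the contraction $Z_w$. Abort if any of these steps fails. Then measure the effect $\hat\sigma_wC_{\mathcal M}\hat\sigma_w$ by Lemma 2.1(2). The probability of success is
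$$\sum_w\operatorname{tr}\big[Z_wP_w\mathcal T(J_{\mathcal M})P_wZ_w^\dagger\,\hat\sigma_wC_{\mathcal M}\hat\sigma_w\big]=f_3/t.\qquad\square$$

> **Algorithm 1: Certification using $\mathcal M$ and $\overline{\mathcal M}$**
>
> 1. Run each experiment of Lemma 4.1 independently $O(t/\gamma^2)$ times.
> 2. Rescale the empirical frequencies to obtain estimates $\hat f_1,\hat f_2,\hat f_3$.
> 3. **Accept** if $\hat f_1\le\gamma/2$, $\hat f_2\ge1-3\gamma/4$ and $\hat f_3\le1+\gamma/2$. Otherwise **reject**.

### 4.2 Analysis

**Lemma 4.2.** *If $\mathcal M=\mathcal N$, then $f_1\le\gamma/4$, $\ 1-\gamma/2\le f_2\le1$ and $f_3\le1$.*

*Proof.* Here $C^{1/2}B=\sum_w(I-R_w)J_w^{1/2}$ and $C^{1/2}D=\sum_wR_wJ_w^{1/2}$. So
$$f_1=\sum_w\operatorname{tr}(J_wR_w^2),\qquad f_2=\sum_w\operatorname{tr}(J_w(I-R_w)^2),$$
and (13) gives the first two claims. Finally $G=\sum_wP_w(I-R_w)^2P_w\le I$, so $f_3\le1$. $\square$

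**Lemma 4.3.** *If $f_1\le\gamma$, $f_2\ge1-\gamma$ and $f_3\le1+\gamma$, then $\|J_{\mathcal M}-J\|_1\le34\sqrt\gamma+33/W<\varepsilon$.*

*Proof.* Let $\alpha=J_{\mathcal M}^{1/2}$ and $\beta=C_{\mathcal M}^{1/2}B$, so that $\|\alpha-\beta\|_2^2=f_1$ and $\|\beta\|_2^2=f_2$. Let
$$\rho=\sum_wP_w\beta^\dagger\beta P_w=J^{1/2}GJ^{1/2},\qquad \tilde G=\mathcal T(G).$$
The matrix $\tilde G$ is positive semidefinite and block diagonal with respect to the windows. By (14), $\rho=\frac12\{J,\tilde G\}$. Thus $\tilde G$ is a symmetric logarithmic derivative, and we pass to its eigenbasis as in [BC94].

**Step 1: a classical estimate.** Choose an orthonormal eigenbasis $\{x\}$ of $\tilde G$, with eigenvalues $g_x$, in which every vector lies in the range of one $P_w$ or in $\ker J$. Put
$$p_x=\langle x|J|x\rangle,\qquad q_x=\|\alpha x\|^2,\qquad u_x=\|\beta x\|^2=\langle x|\rho|x\rangle=g_xp_x,\qquad v_x=\sqrt{q_xu_x}.$$
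Then $\|\sqrt q-\sqrt u\|_2^2\le f_1\le\gamma$, and therefore
$$\sum_xv_x=\tfrac12\big(1+f_2-\|\sqrt q-\sqrt u\|_2^2\big)\ge1-\gamma.$$
Also $f_3=\sum_xg_xq_x=\sum_{p_x>0}v_x^2/p_x$, and $v_x=0$ whenever $p_x=0$. Hence
$$\|\sqrt v-\sqrt p\|_2^2\le\sum_{p_x>0}\frac{(v_x-p_x)^2}{p_x}=f_3-2\sum_xv_x+1\le3\gamma.$$
As $v_x$ lies between $q_x$ and $u_x$, we have $\|\sqrt u-\sqrt v\|_2\le\sqrt\gamma$. By the triangle inequality,
$$\sum_xp_x(\sqrt{g_x}-1)^2=\|\sqrt u-\sqrt p\|_2^2\le8\gamma.\tag{15}$$

**Step 2: $\rho$ is close to $J$.** Splitting (15) at $g_x=4$ gives
$$\sum_{g_x>4}p_x\le8\gamma,\qquad\sum_{g_x>4}u_x\le32\gamma,\qquad\sum_{g_x\le4}p_x(g_x-1)^2\le72\gamma .$$
Let $P$ project onto the eigenvectors with $g_x\le4$, and let $X_\pm=P(\tilde G\pm I)/2$. Then
$$X_+JX_+=P\rho P+X_-JX_-,\qquad\operatorname{tr}(X_-JX_-)\le18\gamma.$$
Using the variational formula for $d_{\rm B}$ three times,
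$$d_{\rm B}(\rho,P\rho P)\le\|\rho^{1/2}(I-P)\|_2\le\sqrt{32\gamma},$$
$$d_{\rm B}(P\rho P,X_+JX_+)\le\|J^{1/2}X_-\|_2\le\sqrt{18\gamma},$$
$$d_{\rm B}(X_+JX_+,J)\le\|J^{1/2}(X_+-I)\|_2\le\sqrt{26\gamma}.$$
So $d_{\rm B}(\rho,J)\le16\sqrt\gamma$.

**Step 3: coherences between windows.** Both $\rho$ and $J$ are block diagonal. So there are unitaries $U_w$ with
$$\sum_w\|\beta P_w-U_wJ_w^{1/2}\|_2^2=d_{\rm B}(\rho,J)^2.$$
Let $\tilde\beta=\sum_wU_wJ_w^{1/2}$. Then $\|\tilde\beta\|_2=1$ and $\|\alpha-\tilde\beta\|_2\le17\sqrt\gamma$. By (5), $\|J_{\mathcal M}-\tilde\beta^\dagger\tilde\beta\|_1\le34\sqrt\gamma$.

The matrix $\tilde\beta^\dagger\tilde\beta$ is supported on the support of $J$ and agrees with $J$ on every window. Moreover, $\tilde\beta\Pi_j$ has rank $r_j$ and operator norm at most $2^{-j/2}$. So for $j<k$,
$$\|\Pi_j\tilde\beta^\dagger\tilde\beta\Pi_k\|_1\le r_j2^{-(j+k)/2}\le2m_j2^{-(k-j)/2}.$$
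Sum these blocks and their adjoints over pairs in different windows. By (12), $\|\tilde\beta^\dagger\tilde\beta-J\|_1\le33/W$. $\square$

*Proof of Theorem 1.3.* With $n$ repetitions, $\hat f_i$ has mean $f_i$ and variance at most $4tf_i/n$. By Chebyshev's inequality, $n=O(t/\gamma^2)$ repetitions ensure that, with probability at least $2/3$,
$$|\hat f_i-f_i|\le(\gamma/8)\max(1,f_i)\qquad\text{for } i=1,2,3.$$
Assume this event. If $\mathcal M=\mathcal N$, then Algorithm 1 accepts by Lemma 4.2. If $\|\mathcal M-\mathcal N\|_J\ge\varepsilon$, then one hypothesis of Lemma 4.3 fails, and the algorithm rejects. The number of queries is $O(t/\gamma^2)=O(\tau_\delta/\varepsilon^5)$. $\square$

## 5 Certification without conjugate queries

### 5.1 Approximate Kraus rank

We first record the standard proof of (1). Let $r=\operatorname{rank}_{\varepsilon/4}(\mathcal N)$ and $\Delta=J_{\mathcal N}-J_{\mathcal M}$. In decreasing order, each eigenvalue of $\Delta$ is at most the corresponding eigenvalue of $J_{\mathcal N}$. Hence
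$$\|\Delta\|_1=2\operatorname{tr}\Delta_+\le2\sqrt r\|\Delta\|_2+\varepsilon/2.$$
So $\|\Delta\|_1\ge\varepsilon$ implies $\|\Delta\|_2\ge\varepsilon/(4\sqrt r)$. By [BOW19, Theorem 1.4], equality of states can be distinguished from Hilbert–Schmidt distance at least $x$ using $O(1/x^2)$ copies. This proves (1).

**Lemma 5.1.** *Let $k,y>0$. If the scales with $r_j\ge k$ have total mass at most $x$, then $\operatorname{rank}_{x+y}(\mathcal N)\le4k/y$.*

*Proof.* The scales with $r_j<k$ and $2^{-j}\le y/(2k)$ have total mass at most $y$. Every remaining eigenvalue exceeds $y/(4k)$, so at most $4k/y$ of them remain. $\square$

*Proof of Theorem 1.6.* Let $\kappa=\|\mathcal N(I)\|_\infty$ and $t=\tau_{\delta/3}$. For every $\sigma$ we have $\operatorname{tr}Y_\sigma=\operatorname{tr}(\sigma\mathcal N(I))\le\kappa$. By (4), every scale with $r_j\ge\kappa t$ has $e_j(t)\ge1/2$. These scales therefore have total mass at most $2\delta/3$, and Lemma 5.1 gives $\operatorname{rank}_\delta\le12\kappa t/\delta$. Now apply Theorem 1.2 with parameter $\delta/3$. The last assertion follows from this bound and (1). $\square$

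*Proof of Theorem 1.8.* The Kraus operators of $\mathcal N^+$ are $A_i\otimes|0\rangle/\sqrt2$ and $A_i\otimes|1\rangle/\sqrt2$. Its environment state is $\omega\otimes I/2$, and the output state $\sigma\otimes I/2$ gives the Gram matrix $Y_\sigma\otimes I/4$. This proves the first inequality.

Let $k=\delta\operatorname{rank}_\delta(\mathcal N)/10$. By Lemma 5.1 with $x=y=\delta/2$, the scales of $\mathcal N$ with $r_j\ge k$ have total mass more than $\delta/2$. Apply Lemma 3.3 to their ranks to obtain $S$. Let $G^{(j)}$ be independent GUE matrices on the ranges of the $\Pi_j$, and put
$$G=c_0\Big(\sum_{j\in S}G^{(j)}\Big)\otimes\operatorname{diag}(1,-1).$$
As in the proof of Theorem 1.2, Proposition 3.2 applies to $\mathcal N^+$ with $\lambda=\Omega(\delta)$. The second tensor factor is traceless, so $V^\dagger GV=0$ for the dilation $V$ of $\mathcal N^+$. Also $\|\mathbb E[G\otimes G]\|_\infty\le c_0^2/k$. Case 2 of the proposition gives the second inequality. $\square$

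### 5.2 Tensor powers

*Proof of Theorem 1.7.* The quantity $\nu$ is multiplicative under tensor products, and $\nu=\max_\sigma\operatorname{tr}(\omega Y_\sigma)$. The maximum is attained at a pure state, and $Y_\sigma\le I$. So $\nu=1$ exactly when, for some pure state $b$, the matrix $Y_b$ is the projector onto the support of $\omega$.

(1) It suffices to treat one channel with $\nu=1$. Use the conventions of Section 4, and put
$$Z=(b\otimes I)C^{1/2},\qquad B=ZJ^{1/2},\qquad D=I/\sqrt{d_{\rm in}}-B.$$
Then $Z^\dagger Z=C^{1/2}Z=Y_b$, so $Z$ is a contraction and $C^{1/2}D=0$. By Lemma 2.1(3), $DD^\dagger\le4I\otimes\rho$ for a density matrix $\rho$. So one query to $\mathcal M$ produces an event of probability $f/4$, where $f=\operatorname{tr}(C_{\mathcal M}DD^\dagger)$. This probability is zero when $\mathcal M=\mathcal N$.

For general $\mathcal M$, let $\beta=C_{\mathcal M}^{1/2}B$, so that $f=\|J_{\mathcal M}^{1/2}-\beta\|_2^2$. Since $(b\otimes I)C_{\mathcal M}(b\otimes I)\le I$, we have $\beta^\dagger\beta\le J$. Therefore
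$$\|J-\beta^\dagger\beta\|_1=1-\|\beta\|_2^2\le2\sqrt f,\qquad\|J_{\mathcal M}-\beta^\dagger\beta\|_1\le2\sqrt f,$$
where the second inequality uses (5). If $\mathcal M$ is $\varepsilon$-far, then $f\ge\varepsilon^2/16$. The tester repeats the experiment $O(1/\varepsilon^2)$ times and rejects if the event ever occurs.

(2) For any channel, $\operatorname{tr}(\Pi_jY_\sigma)/r_j\le2^{j+1}\nu/r_j\le2\nu/m_j$. By (4), $m_je_j(t)\ge m_j-2t\nu$. So a channel with $L$ scales has $\tau_{1/2}\ge1/(4\nu L)$. The channel $\mathcal N^{\otimes k}$ has $O(k)$ scales and parameter $\nu(\mathcal N)^k$. Apply Theorem 1.2 with $\delta=1/2$. $\square$

## 6 Separating examples

We use two known lower bounds for distinguishing $\rho=I/m$ from $\|\rho-I/m\|_1\ge1/2$ with any constant advantage. The task takes $\Omega(m)$ copies of $\rho$ in general [OW15], and $\Omega(\sqrt m)$ copies when $\rho$ is promised to be diagonal [Pan08].

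For an $m$-dimensional density matrix $\rho$ and a vector $\vec p\in[0,1]^m$, let $\mathcal N_{\rho,\vec p}$ be the channel on $\mathbb C^m\otimes\mathbb C^m$ with dilation
$$V_{\rho,\vec p}|u,x\rangle=\sqrt{1-p_u}\;|u,x\rangle|\rho^{1/2}\rangle\!\rangle+\sqrt{p_u}\;|\bot,u\rangle|x\rangle .$$
In both terms the last $m$-dimensional factor is the environment. The output states $|\bot,u\rangle$ are orthonormal and orthogonal to all other outputs. The target is $\mathcal N=\mathcal N_{I/m,\vec p}$. Let $\bar p$ be the average of the $p_u$. Directly from the definition:

- The target has $\omega=I/m$, and the output state $|\bot,u\rangle$ gives $Y=p_uI$.
- Restricting to the outputs other than $|\bot,u\rangle$ shows that $\|\mathcal N_{\rho,\vec p}-\mathcal N\|_J\ge(1-\bar p)\|\rho-I/m\|_1$.
- The channel $\mathcal N_{\rho,0}$ just appends a copy of $\rho$, and $V_{\rho,0}^\dagger V_{\rho,\vec p}=\operatorname{diag}(\sqrt{1-p_u})\otimes I$.

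*Proof of Theorem 1.9.* Let $p_1=1$ and let the other $p_u$ be zero. The output state $|\bot,1\rangle$ gives $Y=I$, so $\nu(\mathcal N)=1$ and Theorem 1.7(1) gives the upper bound.

The Choi states of $\mathcal N_{\rho,\vec p}$ and $\mathcal N_{\rho,0}$ have purifications with overlap $1-1/m$. Replacing $n$ copies of one by $n$ copies of the other changes any probability by at most $\sqrt{2n/m}$. So a tester for distance $1/4$ that uses $n\le m/800$ Choi states yields a mixedness tester that uses $n$ copies of $\rho$ and has error at most $1/3+1/20$. In either case $n=\Omega(m)$. $\square$

*Proof of Proposition 1.5.* (1) Let $\mathcal N$ prepare the state $I/m$, with $d_{\rm in}=1$. There is one scale, and $Y_\sigma=\sigma^\top/m$. The minimizer is $\sigma=I/m$, so $e_j(t)=1/(1+t/m^2)$. This gives the value of $\tau_\delta$, and (1) gives the upper bound.

(2) Let every $p_u$ equal $p$, and let $m=\lceil p^{-2}\rceil$. Then $e_j(t)\le1/(1+tp)$, so $\tau_\delta\le1/(p\delta)$.

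For diagonal $\rho$, the dilations are real, so conjugate queries are ordinary queries. We have $V_{\rho,0}^\dagger V_{\rho,\vec p}=\sqrt{1-p}\,I$. So the final purified states of any $n$-query tester on the two channels have overlap $(1-p)^{n/2}$, and its acceptance probabilities differ by at most $\sqrt{np}$. A tester for distance $1/4$ with $n\le1/(400p)$ therefore yields a uniformity tester with $n$ samples and error at most $1/3+1/20$. That requires $n=\Omega(\sqrt m)=\Omega(1/p)$. $\square$
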